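\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.86in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\setlist{leftmargin=*,itemsep=0.15em,topsep=0.25em}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\NIG}{\operatorname{NIG}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\uepi}{u_{\mathrm{epi}}}
\newcommand{\uvar}{u_{\mathrm{var}}}
\newcommand{\Rcan}{\mathcal{R}_{\mathrm{can}}}
\newcommand{\Lrec}{\mathcal{L}_{\mathrm{rec}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sm}{\mathsf{m}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{What an Evidential Variational Autoencoder Learns:\\ Epistemic Uncertainty Ranks the Data Density}}
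\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The evidential variational autoencoder places a normal--inverse-gamma (NIG) hierarchy on each latent coordinate and reports the variance \(\uepi\) of the latent mean as epistemic uncertainty. One of the four NIG parameters can be eliminated in closed form, but this does not tell us what the other three learn from data. We answer that question for the population objective with squared-error reconstruction, unrestricted encoders and decoders, and KL weight \(\lambda\downarrow0\).

Let the data have a compactly supported density \(p\), without plateaus, on a \(k\)-dimensional manifold, and let the latent dimension \(d\) be arbitrary. For every near-optimal family of models, the rescaled score \(\sum_j\log u_{\mathrm{epi},j}\) converges weakly in \(L^1\) to a strictly decreasing function of \(p\). This function does not depend on the prior. Local averages of the score therefore rank inputs consistently by rarity. When \(d=k\), the convergence is strong and no averaging is needed.

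The optimal objective is asymptotic to a constant times \(\lambda^{3d/(k+3d)}\), and no latent coordinate is pruned. The ratio \(\uepi/\uvar=1/\nu\) measures something other than rarity: in local average, the evidence \(\nu\) is proportional to the reconstruction error. For \(d=k=1\), the rescaled ratio converges to the square root of a hazard rate, and it can rank nearly all pairs of inputs in the opposite order to \(\uepi\). Complete proofs are given in the appendices.
\end{abstract}

\section{Introduction}

A variational autoencoder (VAE) encodes each input as a latent distribution and trades reconstruction error against divergence from a prior \cite{kingma,rezende}. The evidential learning-based VAE (ELVAE) of Wang \cite{wangA} uses the NIG hierarchy of evidential regression \cite{amini} for that distribution. Each latent variance then splits into an epistemic part \(\uepi\) and a conditional part \(\uvar\). In a companion analysis \cite{wangB}, Wang shows that the KL term determines the split from the three parameters visible to the decoder. That result holds at a fixed value of those parameters. It leaves open how they depend on the input after training, and it warns that the resulting rankings may change with the prior and the KL weight.

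Which property of the data does the trained uncertainty measure? For supervised evidential models, the known answers are largely negative \cite{bengs,meinert,juergens}. Shen et al.\ \cite{shen} compute the population optimum of a broad class of such objectives and find that it depends on an input only through the conditional law of its label. J\"urgens et al.\ \cite{juergens} hypothesize that the scores used in practice may act as density estimates in feature space. Other methods obtain this behavior by building a density estimator into the model \cite{charpentier,carlotti}. We prove that for ELVAE the objective alone enforces it, in the limit of small KL weight. To our knowledge, this is the first theorem deriving a density ranking from the global optimality of an evidential objective.

The main results are the following: (1) the optimal objective obeys an exact power law, and every latent coordinate stays active; (2) for all data and latent dimensions, the total log-uncertainty converges weakly to a strictly decreasing function of the data density, independently of the prior; (3) when the two dimensions agree, the convergence is strong and the limit solves a concave problem in one variable; and (4) evidence is asymptotically proportional to reconstruction error, and inverse evidence can reverse the density ranking.

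There are related results for Gaussian VAEs. Their optimal solutions switch off superfluous latent coordinates as the decoder variance vanishes \cite{dai,zheng}, and Nakagawa et al.\ \cite{nakagawa} relate their posterior variances to the data density through local expansions. ELVAE behaves differently because its penalty is linear in the signal-to-noise ratio, whereas the Gaussian penalty is logarithmic. We assume no smoothness of the encoder or decoder. The use of locally replicated codes follows high-resolution quantization theory \cite{zador}. One step of our construction uses the growing guard gaps of Taherzadeh and Khandani \cite[Section~VI]{tk}, and our exchange argument is modeled on cyclical monotonicity in optimal transport.

\section{NIG Latent Bottleneck as a Coding Problem}

Let \(\mathcal M\subset\R^m\) be an embedded \(C^1\) manifold of dimension \(k\ge1\), with volume measure \(\vol\). The case \(\mathcal M=\R^m\) is allowed. The input \(Y\) has law \(P=p\,\vol\), where the measurable density \(p\) vanishes outside a compact set \(\mathcal K\subset\mathcal M\). We say that \(p\) has \emph{no plateaus} if the random variable \(p(Y)\) has no atoms.

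Given an input \(y\), the \(d\ge1\) latent coordinates are drawn independently from
\[
\sigma^2\sim\operatorname{InvGamma}(\alpha,\beta),\qquad
\mu\mid\sigma^2\sim\Normal(\gamma,\sigma^2/\nu),\qquad
z\mid\mu,\sigma^2\sim\Normal(\mu,\sigma^2).
\]
The parameters depend on \(y\) and on the coordinate \(j\). The reported uncertainties are \(\uvar=\beta/(\alpha-1)\) and \(\uepi=\uvar/\nu\). We require \(\alpha\ge\underline\alpha\) for an arbitrary fixed \(\underline\alpha>1\), which keeps \(\alpha/(\alpha-1)\) bounded. All coordinates share the prior \(\NIG(\gamma_0,\nu_0,\alpha_0,\beta_0)\). By translation, \(\gamma_0=0\).

We use three facts from \cite[Proposition~1, Appendix~B, Theorem~1]{wangB}. First, \(z\) is Student--\(t\) with \(2\alpha\) degrees of freedom, location \(\gamma\), and squared scale \(s^2=\beta(1+1/\nu)/\alpha\). Second, with \(\psi\) the digamma function, the KL divergence to the prior is
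\begin{equation}
\alpha_0\log\frac\beta{\beta_0}-\log\frac{\Gamma(\alpha)}{\Gamma(\alpha_0)}+(\alpha-\alpha_0)\psi(\alpha)-\alpha
+\frac\alpha\beta\Big(\beta_0+\frac{\nu_0\gamma^2}2\Big)+\frac12\Big(\log\frac\nu{\nu_0}+\frac{\nu_0}\nu-1\Big).
\label{eq:kl}
\end{equation}
Third, its minimum \(\Rcan(\gamma,\alpha,s)\) at fixed \((\gamma,\alpha,s)\) is attained only at
\begin{equation}
\nu=B-\alpha_0-\tfrac12+\sqrt{(B-\alpha_0-\tfrac12)^2+2B},\qquad
B=\frac{\nu_0}2+\frac{\beta_0+\nu_0\gamma^2/2}{s^2}.
\label{eq:nu}
\end{equation}
From now on \(\nu\) denotes this canonical value.

A \emph{model} consists of a measurable encoder \(y\mapsto(\gamma_j,\alpha_j,s_j)_{j\le d}\) and a measurable decoder \(f:\R^d\to\R^m\). Its objective is
\[
\mathcal J_\lambda=\E\Big[\Lrec(Y)+\lambda\sum_{j=1}^d\Rcan(\gamma_j,\alpha_j,s_j)\Big],\qquad
\Lrec(y)=\E\big[|y-f(z)|^2\mid y\big].
\]
Up to normalization, this is the training objective of \cite{wangA} after the exact reduction of \cite{wangB}. Let \(\mathcal J^*_\lambda\) be its infimum over all models. A family or sequence of models with \(\lambda\downarrow0\) and a fixed prior is \emph{near-optimal} if \(\mathcal J_\lambda/\mathcal J_\lambda^*\to1\).

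\begin{proposition}[Size of the reduced penalty]
\label{prop:penalty}
With constants depending only on the prior,
\begin{equation}
\Rcan=B+2\alpha_0\log s+\tfrac12\log B+\tfrac12\log\alpha+O(1),\qquad \nu=2B+O(1).
\label{eq:penalty}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:channel}. The formula suggests the relevant scales. A penalty of order \(1/\eps\) buys about \(1/\eps\) octaves of the scale \(s\), and about \(\eps^{-1/2}\) distinguishable locations in each octave. The \(d\) coordinates thus offer about \(\eps^{-3d/2}\) distinguishable codes, while resolving the data to accuracy \(\delta\) takes about \(\delta^{-k}\). Balancing the two terms of the objective leads us to define
\[
\delta^2=(2\nu_0\alpha_0^2\lambda^3)^{d/(k+3d)},\qquad \eps=\lambda/\delta^2 .
\]
Both tend to zero with \(\lambda\).

\section{Global Optimum and Learned Uncertainty}

A sequence of real random variables is \emph{nondegenerate} if the probability that it lies outside \([1/M,M]\) has a limit superior that tends to zero as \(M\to\infty\).

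\begin{theorem}[Optimal value and absence of pruning]
\label{thm:value}
There is \(\Lambda\in(0,\infty)\), depending only on \(P\) and \(d\), such that \(\mathcal J^*_\lambda/\delta^2\to\Lambda\) for every prior. Along every near-optimal family,
\[
\frac{\E\Lrec}{\delta^2}\to\frac{k\Lambda}{k+3d},\qquad
\eps\,\E\sum_j\Rcan(\gamma_j,\alpha_j,s_j)\to\frac{3d\Lambda}{k+3d}.
\]
For every coordinate \(j\), the variables \(\eps\nu_j\) and \(\eps\log u_{\mathrm{epi},j}\) are nondegenerate, and \(\alpha_j\to\infty\) in probability.
\end{theorem}

The reconstruction error therefore decays as the KL term to the power \(-3d/k\). Even when \(d>k\), no coordinate reverts to the prior.

The principal result concerns the total log-uncertainty
\[
U(y)=\sum_{j=1}^d\log u_{\mathrm{epi},j}(y).
\]

\begin{theorem}[Epistemic uncertainty learns the density ranking]
\label{thm:density}
Let \(k\) and \(d\) be arbitrary, and suppose that \(p\) has no plateaus. There is a positive, strictly decreasing function \(\Phi\), defined on a set containing \(p(Y)\) almost surely and depending only on \(P\) and \(d\), with the following property. For every prior and every near-optimal family,
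\[
\boxed{\ \alpha_0\eps\,U\rightharpoonup\Phi(p)\quad\text{weakly in }L^1(P).\ }
\]
In particular, \(\alpha_0\eps\,\E[U\mid Y\in A]\to\E[\Phi(p(Y))\mid Y\in A]\) whenever \(P(A)>0\).
\end{theorem}

The proof does not compute an optimal code. Appendices~\ref{app:assembly} and~\ref{app:cut} show that any near-optimal code can be cut into microscopic pieces, which can be copied, rescaled and moved to other parts of the data at negligible extra cost. No such rearrangement can improve the leading-order objective. In Appendix~\ref{app:main}, exchanging pieces between regions gives monotonicity, exchanging them between two different models gives uniqueness, and dilating two interleaved copies separately gives strictness.

When \(d=k\), the limit can be identified. Put \(a(y)=2(d+1)p(y)^{-1/(d+1)}\). For continuous \(\phi:(0,\infty)\to[0,\infty)\), define
\begin{equation}
\mathcal D(\phi)=\E\inf_{r>0}\big[r+a(Y)\phi(r)\big]-2\int_{\R^d}\phi(\|x\|_1)^{d+1}\,dx .
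\label{eq:dual}
\end{equation}

\begin{theorem}[Strong convergence in matched dimension]
\label{thm:matched}
Suppose that \(d=k\) and that \(p\) has no plateaus. Then \(\mathcal D\) has a unique maximizer \(\phi\), and \(\Lambda=\mathcal D(\phi)\). For \(P\)-almost every \(y\), the function \(r\mapsto r+a(y)\phi(r)\) has a unique minimizer \(R(y)>0\). Along every near-optimal family and for every \(j\),
\[
\alpha_0\eps\,U\to R=\Phi(p),\qquad \eps\nu_j\to2\phi(R)\,p^{-1/(d+1)}\qquad\text{in }L^1(P).
\]
\end{theorem}

The proof is in Appendix~\ref{app:matched}.

\section{Structural Consequences}

\subsection{Consistent ranking by rarity}
Let \(U^r(y)\) be the \(P\)-average of \(U\) over the ball of radius \(r\) about \(y\), and let \(Y'\) be an independent copy of \(Y\).

\begin{corollary}[Rank consistency]
\label{cor:rank}
If \(p\) has no plateaus, every near-optimal family satisfies
\[
\lim_{r\downarrow0}\ \limsup_{\lambda\downarrow0}\ \Pr\big[p(Y)>p(Y')\text{ and }U^r(Y)\ge U^r(Y')\big]=0 .
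\]
If \(d=k\), the same probability with \(U\) in place of \(U^r\) tends to zero.
\end{corollary}

\begin{remark}[The prior gauge]
At a fixed encoder, rankings can depend on the choice of prior, even among priors with the same marginal law \cite{wangB}. After optimization, the limiting ranking by \(U\) has no such dependence. The prior enters only through the normalizing factor \(\alpha_0\eps\).
\end{remark}

\subsection{Evidence and reconstruction error}

\begin{corollary}[Evidence is proportional to error]
\label{cor:evidence}
For all \(k\) and \(d\), every near-optimal family, and every set \(A\) with \(P(A)>0\),
\[
\frac{\lambda\,\E[\sum_j\nu_j\mid Y\in A]}{\E[\Lrec\mid Y\in A]}\to\frac{2d}k .
\]
\end{corollary}

Thus the regions with the most evidence are those that are reconstructed worst. This is opposite to the usual reading of \(\nu\) as confidence.

\subsection{Inverse evidence as a hazard rate}
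Let \(p^*\) be the decreasing rearrangement of \(p\). Put \(v(y)=\vol\{p>p(y)\}\) and \(S(v)=\int_v^\infty p^*\).

\begin{corollary}[Closed form in one dimension]
\label{cor:hazard}
If \(d=k=1\) and \(p\) has no plateaus, then \(\Lambda=2\int\sqrt{p^*S}\). Along every near-optimal family, in probability,
\[
\alpha_0\eps\log\uepi(y)\to\int_0^{v(y)}\sqrt{p^*/S},\qquad
\frac1\eps\,\frac{\uepi(y)}{\uvar(y)}\to\sqrt{\frac{p(y)}{\Pr[p(Y)\le p(y)]}} .
\]
\end{corollary}

The last radicand is the hazard rate \(p^*/S\) at \(v(y)\), and it need not be monotone in \(p(y)\). For \(p(y)=2y\) on \([0,1]\), it equals \(2/y\), so inverse evidence is larger at rarer inputs. For \(p(y)\propto y^{-2}\) on \([1,L]\) with \(L>2\), it equals \(L/[y(L-y)]\). This decreases on \([1,L/2]\), an interval of probability \((L-2)/(L-1)\). For large \(L\), inverse evidence therefore calls the \emph{more common} input more uncertain for nearly all pairs, while \(\uepi\) does the opposite.

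\section{Discussion and Conclusion}

Global optimization gives the two ELVAE scores different meanings. Small latent scales are cheap, but they supply few distinguishable codes. An optimal model reserves them for common inputs, so the magnitude of the uncertainty records rarity. The evidence records the signal-to-noise ratio, which is bought in proportion to the local reconstruction error.

The density information lies in the latent scale and not in the split between the two variances. Indeed, the proofs show that \(\eps\log\nu_j\to0\) in \(L^1\), so the limits for \(U\) also hold with \(\uvar\) in place of \(\uepi\). The results concern rarity under the population law, and not uncertainty due to a finite training set.

The scope has four limits. First, the theorems describe near-global optima as \(\lambda\downarrow0\) and give no convergence rate. The latent values are then exponentially large in \(1/\eps\). We do not claim that the small networks trained in \cite{wangA} are in this regime. Second, our score is equivalent to the geometric mean of the coordinate uncertainties, whereas \cite{wangA} uses the arithmetic mean. Third, the objective does not constrain the encoder outside the support of \(P\). Fourth, for \(d\ne k\) we prove convergence of local averages only. Whether the score can keep oscillating on microscopic scales in that case remains open.

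\appendix

\section{The Penalty and the Latent Channel}
\label{app:channel}

\begin{proof}[Proof of Proposition~\ref{prop:penalty}]
On \(B\ge\nu_0/2\), the root \eqref{eq:nu} is positive and continuous, and \(\nu-2B\to-2\alpha_0\) as \(B\to\infty\). Hence \(\nu=2B+O(1)\), and \(\nu/B\) is bounded above and below by positive constants. Substitute \(\beta=\alpha s^2\nu/(1+\nu)\) in \eqref{eq:kl}. The term containing \(\alpha/\beta\) is \((B-\nu_0/2)(1+1/\nu)=B+O(1)\). The last term is \(\frac12\log B+O(1)\), and the first is \(\alpha_0\log\alpha+2\alpha_0\log s+O(1)\). By Stirling's formula, the remaining terms sum to \((\frac12-\alpha_0)\log\alpha+O(1)\) for \(\alpha\ge1\).
\end{proof}

Throughout the appendices, we use the normalized quantities
\[
D=\frac{\Lrec}{\delta^2},\qquad b_j=\frac{\eps\nu_0\gamma_j^2}{2s_j^2},\qquad l_j=2\alpha_0\eps|\log s_j|,\qquad
F=D+\eps\sum_j\Rcan(\gamma_j,\alpha_j,s_j).
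\]
Write \(\mathcal E=\E F=\mathcal J_\lambda/\delta^2\) and \(\mathcal E^*=\mathcal J^*_\lambda/\delta^2\). Put \(h=\alpha_0\sqrt{2\nu_0}\,\eps^{3/2}\), so that \(h^d=\delta^k\). The symbol \(\xi\) denotes a standard Gaussian vector in \(\R^d\), and \(\xi/\sqrt b\) is taken coordinatewise.

Since \(\beta_0/(2s^2)+2\alpha_0\log s\ge2\alpha_0|\log s|-C\), Proposition~\ref{prop:penalty} gives
\begin{equation}
F\ge D+\sum_j\Big(b_j+l_j+\frac{\eps\beta_0}{2s_j^2}\Big)-C\eps .
\label{eq:lower}
\end{equation}
If the latent laws of two inputs both dominate a measure of mass \(\omega\), then integrating \(|y-y'|^2\le2|y-f(z)|^2+2|y'-f(z)|^2\) against that measure gives
\begin{equation}
\omega|y-y'|^2\le2\delta^2\,[D(y)+D(y')].
\label{eq:overlap}
\end{equation}
We also use that a subset of \(\mathcal K\) of diameter \(r\) has volume at most \(Cr^k\).

\begin{lemma}[Nondegeneracy]
\label{lem:nondeg}
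Consider a sequence of models with \(\lambda\to0\) and \(\mathcal E\) bounded. Then \(D\), \(b_j\) and \(l_j\) are nondegenerate, and \(P(s_j>1)\to1\). If also \(\mathcal E-\mathcal E^*\to0\), then \(\alpha_j\to\infty\) in probability.
\end{lemma}

\begin{proof}
The upper bounds follow from \eqref{eq:lower} and Markov's inequality. Divide the \((\gamma,s)\) half-plane into the boxes
\[
\{e^i\le s<e^{i+1},\ i'e^i\le\gamma<(i'+1)e^i\},\qquad i,i'\in\mathbb Z .
\]
The standard Student densities with \(\alpha\ge1\) are uniformly bounded below on \([-1,1]\). So \eqref{eq:overlap} holds with a constant \(\omega=\omega(d)>0\) for two inputs that use the same box in every coordinate. At most \(C(1+l'/\eps)(1+\sqrt{b'/\eps})\) boxes meet \(\{l\le l',\,b\le b'\}\). Because \(\delta^k\) is a constant times \(\eps^{3d/2}\),
\[
\vol\{y\in\mathcal K: D\le D',\ l_j\le l_j',\ b_j\le b_j'\ \forall j\}\le C(D')^{k/2}\prod_j(l'_j+\eps)\big(\sqrt{b_j'}+\sqrt\eps\big).
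\]
Fix all thresholds but one at a large value and let the remaining one be small. Since \(P\ll\vol\), this proves the lower bounds. If \(s_j\le1\) and \(l_j\ge1/M\), then \(\eps/s_j^2\ge\eps e^{1/(\alpha_0M\eps)}\to\infty\). Hence \eqref{eq:lower} gives \(P(s_j\le1)\to0\).

For the last claim, project the decoder onto the convex hull of \(\mathcal K\). This does not increase \(F\) and makes the decoder bounded. Write \(z_i=\gamma_i+s_i\xi_i/\sqrt{W_i}\), where the \(W_i\) are independent gamma variables with shape \(\alpha_i\) and mean one. For \(w\in(0,\infty)^d\), let \(F^w(y)\) be the value of \(F(y)\) when the encoder outputs are replaced by \((\gamma_i,\delta^{-6},s_i/\sqrt{w_i})\).

A Student law is within \(C\,\E|W-1|=O(\alpha^{-1/2})\) of the Gaussian in total variation, and here this is \(O(\delta^3)\). The distortion part of \(F^W\) therefore has mean \(D+O(\delta)\). In \eqref{eq:penalty}, the term \(B\) is affine in \(w_i\), the term \(\log B\) is concave in \(w_i\), and \(-\E\log W_i\le1\). Also \(\eps\log(1/\delta)\to0\). Consequently \(\E_WF^W(y)\le F(y)+o(1)\), uniformly in \(y\).

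Suppose that \(F(y)\le M\), \(b_j(y)\ge1/M\) and \(\alpha_j(y)\le M\). By \eqref{eq:lower}, \(F^w\ge b_jw_j-o(1)\). So \(F^W\ge M+1\) with probability at least some \(\omega_M>0\), and it follows that \(\inf_wF^w(y)\le F(y)-\omega_M+o(1)\). Since \(F^w\) is continuous in \(w\), a measurably chosen rational \(w\) gains at least \(\omega_M/2\) at every such \(y\). As \(\mathcal E-\mathcal E^*\to0\), these inputs have vanishing probability for each \(M\).
\end{proof}

In the coordinate \(\chi(z)=2\alpha_0\eps\operatorname{sgn}(z)\log^+|z|\), the latent noise is asymptotically additive and Gaussian.

\begin{lemma}[Logarithmic coordinates]
\label{lem:log}
Fix \(M\). For one coordinate with \(s\ge1\) and \(b\in[1/M,M]\), put \(x=\chi(\gamma)\) and \(N=(\chi(z)-x)/h\). The following hold uniformly as \(\lambda\to0\).
\begin{enumerate}[label=(\roman*)]
\item \(|x|=l+o(1)\).
\item If \(\alpha\to\infty\), the law of \(N\) approaches \(\Normal(0,1/b)\), locally uniformly in density and hence in total variation.
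\item If \(\alpha=1/\eps\), then \(\eps\Rcan=b+|x|+o(1)\), and \(\Pr(|N|\ge u)\le2e^{-u^2/(16M)}\) for \(0\le u\le\eps^{-1/4}\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(v=s/|\gamma|=\sqrt{\eps\nu_0/(2b)}\). Then \(v\to0\) and \(\eps\log v\to0\). This gives (i) and, with \eqref{eq:penalty}, the first part of (iii). Write \(z=\gamma(1+vt)\) with \(t\) standard Student. On \(|vt|\le\frac12\),
\[
N=\operatorname{sgn}(\gamma)\,\frac{\log(1+vt)}{v\sqrt b},\qquad |N|\le2\sqrt M\,|t| .
\]
The identity gives (ii). The tail bound follows from the inequality together with
\[
\Pr(|t|\ge u')\le2\,\E e^{-u'^2W/2}=2\Big(1+\frac{u'^2}{2\alpha}\Big)^{-\alpha}\le2e^{-u'^2/4}\qquad(u'^2\le2\alpha).\qedhere
\]
\end{proof}

\section{Assembling a Model from Local Patterns}
\label{app:assembly}

A \emph{pattern} with constants \(M,\ell,\Delta\ge2\) consists of a cube \(Q\subset\R^k\) and finitely many disjoint Borel \emph{tiles} \(T\subset Q\), each of diameter at most \(\Delta\). Each tile has an \emph{address} \(x_T\in\R^d\), a measurable encoder \((w,b):T\to[0,\ell]^d\times[1/M,M]^d\), and a measurable decoder \(f_T:\R^d\to\R^k\). The \emph{coverage} of the pattern is \(\sum_T|T|/|Q|\). Its \emph{cost} and its \emph{load} \(\sm\) are
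\[
\frac1{|Q|}\sum_T\int_T\Big(\E\big|y-f_T(w+\xi/\sqrt b)\big|^2+\|b\|_1+\|x_T\|_1\Big)dy,
\qquad
\sm(H)=\frac{\ell^d}{|Q|}\,\#\{T:x_T\in H\}.
\]
The load is the latent volume requested in \(H\) per unit of data volume. A sequence of patterns is \emph{regular} if
\begin{equation}
M\log(M\ell\Delta)=o(\ell^2).
\label{eq:regular}
\end{equation}
In particular, \(\ell\to\infty\) along a regular sequence.

Patterns can be rescaled in two ways. Multiplying data lengths by \(\rho\) multiplies the distortion by \(\rho^2\) and the load by \(\rho^{-k}\). Multiplying latent lengths by \(\tau\) replaces \((\ell,w,b,f_T)\) by \((\tau\ell,\tau w,\tau^{-2}b,f_T(\cdot/\tau))\). This preserves the distortion and multiplies the load by \(\tau^d\). Both operations preserve addresses, coverage and regularity.

A \emph{\(\zeta\)-patch} is a compact subset of \(\mathcal M\) that the orthogonal projection onto some tangent plane maps bijectively onto a cube, with a \((1+\zeta)\)-Lipschitz inverse. Since \(\mathcal M\) is \(C^1\), the Vitali covering theorem applies to small patches. Finally, let \(\overline\Lambda\) be the supremum over all priors of \(\limsup_{\lambda\downarrow0}\mathcal E^*\).

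\begin{lemma}[Assembly]
\label{lem:assembly}
For each \(\eta>0\) there is a finite \(C_\eta\), depending only on \(\eta,\mathcal M,\mathcal K,d\), with the following property. Let \(A_i\subset\mathcal K\) be finitely many disjoint Borel sets. Give each \(A_i\) a regular sequence of patterns with loads \(\sm_{i,n}\), limit superior of the cost at most \(J_i\), and limit inferior of the coverage at least \(q_i\). Suppose that
\begin{equation}
\limsup_n\sum_i\vol(A_i)\,\sm_{i,n}(H)\le|H|\qquad\text{for every closed cube }H\subset\R^d.
\label{eq:load}
\end{equation}
Then
\[
\overline\Lambda\le(1+\eta)\sum_iP(A_i)J_i+\eta+C_\eta\Big(1-\sum_iP(A_i)q_i\Big).
\]
In particular, \(\overline\Lambda<\infty\).
\end{lemma}

\begin{proof}
Fix a prior. It suffices to prove the bound for small \(\eta\), with \(O(\eta)\) in place of \(\eta\). We may assume that each \(A_i\) has positive volume. We project each \(f_T\) onto the closed convex hull of \(T\), which does not increase the cost. One pattern unit will correspond to length \(\delta\) in the data and to length \(h\) in the coordinate \(\chi(z)\).

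\emph{Step 1: storing a list of tiles.}
Suppose that for each \(\lambda\) we have a list of \(n_\lambda\) tiles in a cube of side \(O(1/\delta)\). Assume that the constants \(M,\ell\) are fixed, and that each tile and each union of two consecutive tiles has diameter at most a fixed \(\Delta'\). Fix \(g>0\) and a box \(X\subset\R^d\) in one orthant with
\[
|X|>\limsup_{\lambda\downarrow0}n_\lambda h^d(\ell+2g)^d .
\]
We use a slightly smaller concentric box that still satisfies this inequality. It stays away from the coordinate hyperplanes.

Along each axis, lay out intervals of length \(\ell\), in units of \(h\). As in \cite{tk}, leave a gap of length \(g(1+v_2(i))\) after the \(i\)th interval, where \(2^{v_2(i)}\) is the largest power of two dividing \(i\). The first \(i\) intervals and gaps have total length at most \(i(\ell+2g)\). Call a product of intervals a \emph{slot}. A dyadic block of level \(r\) contains \(2^{dr}\) slots, and distinct blocks of that level are at sup-distance at least \(g(1+r)\).

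Put \(r_0=\lfloor\frac12\log_2(1/h)\rfloor\). For small \(\lambda\), the complete blocks of level \(r_0\) inside the smaller box contain at least \(n_\lambda\) slots. Assign the tiles to these slots in an order that lists every block of level at most \(r_0\) consecutively. For \(y\in T\), let \(x\) be the point with offset \(w(y)\) in the slot of \(T\), and set
\[
\gamma_j=\chi^{-1}(x_j),\qquad s_j^2=\frac{\eps\nu_0\gamma_j^2}{2b_j(y)},\qquad\alpha_j=1/\eps .
\]
Then \(s_j\ge1\) for small \(\lambda\). When \(\chi(z)\in X\), the decoder selects the nearest occupied slot in sup-distance and applies the decoder of that tile to the offset. Outside all boxes in use, the decoder is constant.

If the noise satisfies \(\|N\|_\infty<g(1+r)/2\) with \(r\le r_0\), then the selected slot lies in the correct block of level \(r\), and the error is at most \(2^{dr}\Delta'\). By Lemma~\ref{lem:log}(iii), wrong slots contribute at most \(\Xi+o(1)\) to the distortion, where
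\[
\Xi=2d\,(\Delta')^2\sum_{r\ge0}4^{d(r+1)}e^{-g^2(1+r)^2/(64M)} .
\]
The \(o(1)\) accounts for \(\|N\|_\infty\ge g(1+r_0)/2\). That event has probability smaller than every power of \(\delta\), and the normalized squared error is always \(O(\delta^{-2})\). With the correct slot the error is bounded, so Lemma~\ref{lem:log}(ii) applies. Uniformly in \(y\), the resulting value of \(F\) for flat data is at most
\[
\E\big|y-f_T(w+\xi/\sqrt b)\big|^2+\|b\|_1+\|x\|_1+\Xi+o(1).
\]

\emph{Step 2: a fallback code.}
Multiply latent lengths in all patterns by \(1-\eta\). Costs grow by a factor at most \((1-\eta)^{-2}\), and \eqref{eq:load} now holds with \((1-\eta)|H|\) on the right. Divide \(\R^d\) into the grid cubes of side \(\eta\), and reserve a slab of relative volume \(\eta/2\) in \([0,\eta]^d\).

Cover \(\mathcal K\) by finitely many \(1\)-patches. Cut each underlying cube into subcubes of side between \(L\delta\) and \(2L\delta\), and list them so that consecutive subcubes touch. Treat each subcube as a tile with a constant decoder, \(w=0\), \(b=(1,\dots,1)\), \(M=\ell=2\) and \(g=1\). These lists need latent volume \(O(L^{-k})\), so they fit in the slab for a suitable \(L=L(\eta)\). By Step~1, every input in \(\mathcal K\) can be encoded there with \(F\le C_\eta\) for small \(\lambda\). The constant does not depend on the prior.

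\emph{Step 3: repeating the patterns.}
Fix a small \(\zeta>0\). Choose finitely many disjoint \(\zeta\)-patches, each assigned to an index \(i\). We require that the union of those assigned to \(i\) differ from \(A_i\) by at most \(\zeta\) in both volume and probability. For small \(\zeta\), their underlying cubes have total volume at most \((1+\eta/4)\vol(A_i)\).

Fill each underlying cube \(Q'\) periodically with whole copies of the \(n\)th pattern of its index, scaled by \(\delta\). Discard the tiles with \(\|x_T\|_1>1/\zeta\). By Markov's inequality, this loses \(O(\zeta)\) of the coverage. Only finitely many grid cubes \(H\), in a set independent of \(n\), now contain addresses.

For each pair \((Q',H)\), list the tiles in \(Q'\) with address in \(H\) as follows. Cut \(Q'\) into subcubes of side between \(\ell^{d+1}\delta\) and \(2\ell^{d+1}\delta\), ordered so that consecutive ones touch. For each subcube, list a dummy one-point tile inside it, followed by the relevant tiles that meet it and are not yet listed. This list has \(\Delta'=O(\ell^{d+1}+\Delta)\).

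By \eqref{eq:regular}, we can choose \(g=o(\ell)\) with \(M\log(M\ell\Delta)=o(g^2)\). Then \(\Xi\to0\) as \(n\to\infty\). Since \(h^d=\delta^k\), the list needs latent volume at most
\[
(1+2g/\ell)^d\,|Q'|\,\big(\sm_{i,n}(H)+1/\ell\big).
\]
For large \(n\), the total for a given \(H\) is less than \((1-\eta/2)|H|\). The lists therefore fit in disjoint slabs of \(H\) that avoid the reserved slab.

Fix such an \(n\), apply Step~1 to each list, and lift the decoded points to the patches. Encode all remaining inputs with the fallback code. Lifting multiplies distortion by at most \((1+\zeta)^2\), and each code point is within \(d\eta\) of its address in \(\ell^1\) distance. As \(\lambda\to0\), the periods tend to zero. The integral of a bounded periodic function against a fixed integrable density then tends to its mean times the total mass. Apply this to the cost and the coverage on each patch. Letting \(n\to\infty\) and then \(\zeta\to0\) proves the bound.
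\end{proof}

By Lemmas~\ref{lem:nondeg} and~\ref{lem:assembly}, \(\mathcal E^*\) stays bounded away from zero and infinity. Near-optimality is therefore equivalent to \(\mathcal E-\mathcal E^*\to0\).

\section{Cutting and Rearranging a Near-Optimal Model}
\label{app:cut}

For a given model, write \(x(y)=(\chi(\gamma_j(y)))_{j\le d}\).

\begin{lemma}[Cutting]
\label{lem:cut}
Every near-optimal sequence has a subsequence with the following structure. There are constants \(M,\ell,\Delta\), depending on \(n\), that satisfy \eqref{eq:regular}, \(\ell h\to0\) and \(\Delta\delta\to0\). There are sets \(G_n\) with \(P(G_n)\to1\), each the union of finitely many nonempty tiles
\[
T=\{y\in G_n:x(y)\in x_T+[0,\ell h)^d\},\qquad x_T\in\ell h\,\mathbb Z^d .
\]
They have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each tile has diameter at most \(\Delta\delta\), and the oscillation of \(\log p\) on tiles tends to zero uniformly.
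\item On \(G_n\), we have \(s_j>1\) and \(b_j\in[1/M,M]\). With \(w=(x(y)-x_T)/h\), there are decoders \(f_T:\R^d\to\R^m\) such that, uniformly in \(T\) and \(y\in T\),
\[
\delta^{-2}\,\E\big|y-f_T(w+\xi/\sqrt b)\big|^2\le D(y)+o(1),\qquad\|x_T\|_1=\sum_jl_j(y)+o(1).
\]
\item The functions \(\one_{G_n}D\), \(\one_{G_n}\sum_jb_j\) and \(\one_{G_n}\sum_jl_j\) converge weakly in \(L^1(P)\) to almost surely positive limits \(\bar D,\bar b,\bar l\), and \(\E(\bar D+\bar b+\bar l)\le\liminf_n\mathcal E\).
\end{enumerate}
\end{lemma}

\begin{proof}
First fix an integer \(M\ge2\). By Lusin's theorem, choose a compact set of probability at least \(1-1/M\) on which \(p\) is positive and continuous. Let \(G\) be its subset on which, for all \(j\),
\[
D\le M,\qquad b_j,l_j\in[1/M,M],\qquad s_j>1,\qquad\alpha_j\ge a_n ,
\]
where \(a_n\to\infty\) sufficiently slowly. By Lemma~\ref{lem:nondeg}, \(\liminf_nP(G)\) tends to one as \(M\to\infty\).

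Fix \(\ell_0\ge1\), and let \(y,y'\in G\) satisfy \(\|x(y)-x(y')\|_\infty\le2\ell_0h\). By Lemma~\ref{lem:log}(ii), for large \(n\) the two laws of \(\chi(z)\) overlap on the cube of side \(h\) about \(x(y)\), with common mass at least \(\frac12(2\pi M)^{-d/2}e^{-dM(2\ell_0+1)^2/2}\). So \eqref{eq:overlap} gives
\begin{equation}
|y-y'|\le\delta\,e^{CM\ell_0^2},\qquad C=C(d).
\label{eq:close}
\end{equation}
In particular, the inputs in \(G\) sent to one latent cube of side \(h\) have volume at most \(C_Mh^d\).

Put \(K=M^2\), and consider the nested grids of side \(K^ih\) for \(0\le i\le i_0\). Let \(V_i\) be the total volume of the cubes of the \(i\)th grid that meet \(x(G)\). These volumes increase with \(i\), and for large \(n\) they are at most \((2M+2)^d\). Hence \(V_{i+1}-V_i\le(2M+2)^d/i_0\) for some \(i<i_0\).

Call a cube of grid \(i+1\) \emph{full} if all its \(K^d\) children meet \(x(G)\). The occupied cubes that are not full have total volume at most \(K^d(V_{i+1}-V_i)\). The inputs sent to them therefore have volume at most \(C_M'/i_0\). Choose \(i_0=i_0(M)\) so that these inputs have probability at most \(1/M\), and delete them.

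Set \(\ell_0=K^i\) and \(\ell=K\ell_0\). Any two children of a full cube are joined by a chain of at most \(K\) occupied children, each touching the next. By \eqref{eq:close}, each tile has diameter at most \(\Delta\delta\) with \(\Delta=Ke^{CM\ell_0^2}\). Thus
\[
M\log(M\ell\Delta)\le C'M^2\ell_0^2=C'\ell^2/M^2 .
\]
Define \(f_T(u)\) as the projection of \(f(\chi^{-1}(x_T+hu))\) onto the closed convex hull of \(T\), with \(\chi^{-1}(0)=0\). For \(y\in T\), projection does not increase the error and bounds it by \(\Delta\delta\). Also \(\chi^{-1}(\chi(z))=z\) with probability tending to one, uniformly on \(G\). For fixed \(M\), Lemma~\ref{lem:log}(i) and (ii) now give (b). Uniform continuity of \(\log p\) on the compact set completes (a).

Let \(M=M_n\to\infty\) slowly enough that all error terms, as well as \(\ell h\) and \(\Delta\delta\), still vanish. A bounded sequence in \(L^1(P)\) has a subsequence that becomes uniformly integrable after deleting sets of vanishing probability, and a uniformly integrable sequence has a weakly convergent subsequence \cite[Section~5.2]{ak}. Shrinking \(G_n\) accordingly gives the limits in (c). Their positivity follows from Lemma~\ref{lem:nondeg}, and the inequality follows from \eqref{eq:lower} and \(F\ge0\).
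\end{proof}

Take two sequences as in Lemma~\ref{lem:cut}. They may coincide, or they may come from different priors. Form the two-sheeted space \(\mathcal S=\{p>0\}\times\{1,2\}\), with measure \(\sv=\frac12\vol\) on each sheet. Regard \(p,\bar D,\bar b,\bar l\) as functions on \(\mathcal S\), using the \(i\)th sequence on sheet \(i\). In the next statement, an input \(Y\) borrows the piece of code used at \(V\).

\begin{proposition}[Rearrangement inequality]
\label{prop:compare}
Let \((Y,V,\rho,\tau)\) be random, with \(Y\sim P\), \(V\in\mathcal S\), and \((\rho,\tau)\) in a compact subset of \((0,\infty)^2\). Suppose that
\begin{equation}
\E\Big[\frac{\tau^d}{\rho^kp(Y)};\,V\in A\Big]\le\sv(A)\qquad\text{for all Borel }A\subset\mathcal S .
\label{eq:feasible}
\end{equation}
Let \(\kappa_1,\kappa_2>0\), and put \(\kappa=\kappa_i\) when \(V\) lies on sheet \(i\). Then
\begin{equation}
\overline\Lambda\le\E\big[\rho^2\bar D(V)+(\kappa\tau)^{-2}\,\bar b(V)+\kappa\,\bar l(V)\big].
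\label{eq:compare}
\end{equation}
\end{proposition}

\begin{proof}
Rounding \(\rho\) up and \(\tau\) down preserves \eqref{eq:feasible}, so we may assume that they take finitely many values. By \eqref{eq:feasible}, the law of \(V\) is absolutely continuous with respect to \(\sv\).

Fix \(\zeta>0\). By approximate continuity and the Vitali theorem, there are finitely many \(\zeta\)-patches \(O_i\), each on one sheet and disjoint within each sheet, and subsets \(S_i\subset O_i\cap\mathcal S\) with these properties:
\begin{itemize}
\item \(S_i\) has relative volume at least \(1-\zeta\) in \(O_i\), and \(\Pr(V\in\bigcup_iS_i)\ge1-\zeta\);
\item on \(S_i\), the density \(p\) is bounded below by a positive constant, and each of \(\bar D,\bar b,\bar l\) oscillates by at most \(\zeta\).
\end{itemize}
Let \(Q_i\) be the cube underlying \(O_i\). Take the tiles of the corresponding sequence that are contained in \(O_i\), and intersect them with \(S_i\). Project these tiles and their decoders onto the plane of \(Q_i\), and magnify by \(1/\delta\). This gives a regular sequence of patterns. Its limiting coverage is at least \(1-O(\zeta)\), because tile diameters vanish and \(\vol(S_i\setminus G_n)\to0\).

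A \emph{job} \(\iota\) is an event that specifies the set \(S_i\) containing \(V\) and the values of \(\rho\) and \(\tau\). For finitely many nonatomic finite measures, any measurable fractional partition can be replaced by an ordinary partition with the same masses under each measure \cite{dww}. Apply this to \(P\), \(\vol\) and the weights \(\Pr(\iota\mid Y=y)\) on \(\{p>0\}\). We obtain disjoint sets \(A_\iota\) with
\[
P(A_\iota)=\Pr(\iota),\qquad\vol(A_\iota)=\E[1/p(Y);\iota].
\]
Give \(A_\iota\) the patterns of \(S_i\), with data lengths multiplied by \((1+\zeta)\rho\), latent lengths by \(\kappa\tau\), and addresses by \(\kappa\). By Lemma~\ref{lem:cut}(b) and (c), the limiting cost is at most
\[
\sup_{S_i}\big[(1+\zeta)^2\rho^2\bar D+(\kappa\tau)^{-2}\bar b+\kappa\bar l\,\big].
\]
Weak convergence applies here because \(1/p\) is bounded on \(S_i\).

It remains to check \eqref{eq:load}. By \eqref{eq:feasible} and \(\delta^k=h^d\), the jobs that use \(S_i\) contribute at most
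\[
\frac{\sv(S_i)}{(1+\zeta)^k|Q_i|}\,(\kappa\ell h)^d\,\#\{T\subset O_i:\kappa x_T\in H\}.
\]
The first factor is at most \(\frac12\). On one sheet, the points \(\kappa x_T\) are distinct points of a lattice of mesh \(\kappa\ell h\to0\). Each sheet therefore contributes at most \(\frac12|H|+o(1)\), which proves \eqref{eq:load}. Apply Lemma~\ref{lem:assembly}, and let \(\zeta\to0\) and then \(\eta\to0\).
\end{proof}

\section{Proofs in Arbitrary Dimension}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:value} and Corollary~\ref{cor:evidence}}
Use one sequence on both sheets. Take \(V=(Y,I)\), where \(I\) is an independent fair choice of sheet, and take \(\rho=\tau=\kappa=1\). Then
\[
\overline\Lambda\le\E(\bar D+\bar b+\bar l)\le\liminf_n\mathcal E\le\overline\Lambda .
\]
For any prior, we may start from a near-optimal sequence along which \(\mathcal E^*\) tends to its limit inferior. Hence \(\mathcal E^*\to\Lambda:=\overline\Lambda\) for every prior, and every limit triple satisfies \(\E(\bar D+\bar b+\bar l)=\Lambda\).

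By \eqref{eq:lower}, it follows that \(\E[F;G_n^c]\to0\) and \(\eps\,\E s_j^{-2}\to0\). The indicators in Lemma~\ref{lem:cut}(c) can therefore be dropped, and \(D,b_j,l_j\) are uniformly integrable. Moreover,
\[
\tfrac12\eps\nu_j=b_j+\frac{\eps\beta_0}{s_j^2}+O(\eps),\qquad
\log u_{\mathrm{epi},j}=2\log s_j+\log\frac{\alpha_j}{\alpha_j-1}-\log(1+\nu_j).
\]
Since \(\log(1+\nu)\le\sqrt\nu\) and \(s_j>1\) on \(G_n\), we obtain
\begin{equation}
\E\big|\tfrac12\eps\nu_j-b_j\big|\to0,\qquad\E\big|\alpha_0\eps\log u_{\mathrm{epi},j}-l_j\big|\to0 .
\label{eq:translate}
\end{equation}

Next keep \(V=(Y,I)\), but set \(\rho=t^{1/k}\) and \(\tau=t^{1/d}\) when \(Y\) lies in a given set. This satisfies \eqref{eq:feasible}, and the right side of \eqref{eq:compare} equals \(\Lambda\) at \(t=1\). Its derivative there must vanish. The same holds when only \(\kappa_1=\kappa_2\) is varied. These two conditions give
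\begin{equation}
\bar b=\frac dk\,\bar D\quad\text{almost surely},\qquad\E\bar l=2\,\E\bar b .
\label{eq:balance}
\end{equation}
So \(\E\bar D:\E\bar b:\E\bar l=k:d:2d\). Every subsequence of a near-optimal family has a further subsequence to which this applies. Together with \eqref{eq:translate} and Lemma~\ref{lem:nondeg}, this proves Theorem~\ref{thm:value}. Since \(\bar D>0\) and \(\lambda=\eps\delta^2\), it also proves Corollary~\ref{cor:evidence}.\qed

\subsection{Proof of Theorem~\ref{thm:density}}
By \eqref{eq:translate}, \(\alpha_0\eps U\rightharpoonup\bar l\) along each subsequence of Lemma~\ref{lem:cut}. Put \(\theta=2/(k+d)\) and \(\Psi=\bar D+\bar b\). For a random \(t\) in a compact subset of \((0,\infty)\), take \(\rho=1/\tau=t^{1/(k+d)}\). The weight in \eqref{eq:feasible} becomes \(1/(t\,p(Y))\). With \(\kappa=1\), the bound \eqref{eq:compare} becomes
\[
\Lambda\le\E\big[\bar l(V)+t^\theta\Psi(V)\big].
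\]

\emph{Monotonicity.}
Let the two sheets come from any two sequences. The variable \(V'=(Y,I)\) has law \(p\,\sv\). Fix \(t_0>0\) and sets \(A,A'\subset\mathcal S\) of positive measure on which \(p\) is bounded away from zero. Let \(\zeta\ge0\) be small. With conditional probability \(\zeta\one_{A'}(V')/\sv(A')\), draw \(V\) from \(\sv\) normalized on \(A\) and set \(t=t_0\). Otherwise set
\[
V=V',\qquad t=\frac{1-\zeta\one_{A'}(V')/\sv(A')}{1-\zeta\one_A(V')/(t_0\sv(A))}.
\]
The two cases contribute the densities \(\zeta\one_A/(t_0\sv(A))\) and \(1-\zeta\one_A/(t_0\sv(A))\) to the left side of \eqref{eq:feasible}. So that constraint holds with equality.

The bound equals \(\Lambda\) at \(\zeta=0\), and its right derivative is therefore nonnegative. This derivative is the average over \((v,v')\in A\times A'\) of
\[
p'\big(\bar l+t_0^\theta\Psi\big)+\frac{\theta\,p\,\Psi}{t_0}-p'\big(\bar l'+(1+\theta)\Psi'\big),
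\]
where primed functions are evaluated at \(v'\) and unprimed ones at \(v\). As \(A\) and \(A'\) are arbitrary, this expression is nonnegative for almost every pair. That holds simultaneously for all rational \(t_0\), and hence for all \(t_0>0\).

Choose \(t_0=(p/p')^{1/(1+\theta)}\), and put \(\varpi=p^{-\theta/(1+\theta)}\) and \(\varphi=(1+\theta)\Psi/\varpi\). The inequality becomes \(\bar l+\varphi\varpi'\ge\bar l'+\varphi'\varpi'\). Exchanging the two points as well, we find that for almost every pair
\begin{equation}
\varpi\,(\varphi-\varphi')\le\bar l'-\bar l\le\varpi'\,(\varphi-\varphi').
\label{eq:exchange}
\end{equation}
If \(p>p'\), then \(0<\varpi<\varpi'\). So \eqref{eq:exchange} forces \(\varphi\ge\varphi'\) and \(\bar l'\ge\bar l\).

\emph{Uniqueness.}
It follows that the support of the law of \((p(V'),\bar l(V'))\) contains no two points that are strictly ordered in the same direction in both coordinates. The vertical sections of this support span intervals with disjoint interiors, so at most countably many of them contain more than one point. Since \(p(Y)\) has no atoms, \(\bar l=\Phi(p)\) almost everywhere on \emph{both} sheets, for one nonincreasing \(\Phi\). The two sequences were arbitrary. All subsequential limits, for all priors, therefore coincide, and the whole family converges weakly to \(\Phi(p)>0\).

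\emph{Strictness.}
It remains to show that \(\Phi(p(Y))\) has no atoms. The countably many nontrivial level sets of \(\Phi\) are then null and can be removed from its domain.

Use one sequence on both sheets, and suppose that \(\bar l=l_0>0\) on a set \(A\) with \(P(A)>0\). By \eqref{eq:exchange}, \(\varphi\) is almost everywhere constant on \(A\). By \eqref{eq:balance}, \(\bar D\) and \(\bar b\) are then constant multiples of \(p^{-\theta/(1+\theta)}\) on \(A\). Let \(\sm=p^{1/(1+\theta)}\vol\). As \(p\) has no plateaus, we can choose \(A_1,A_2\subset A\), on which \(p\) is bounded away from zero and infinity, such that
\[
\sm(A_1)=\sm(A_2)>0,\qquad\inf_{A_1}p>\sup_{A_2}p .
\]
These choices give
\begin{equation}
\int_{A_1}\bar b\,dP=\int_{A_2}\bar b\,dP,\qquad P(A_1)>P(A_2).
\label{eq:unequal}
\end{equation}

If \(Y\in A_i\), set \(I=i\), draw \(Y''\) independently from \(\sm\) normalized on \(A_1\cup A_2\), and put
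\[
V=(Y'',I),\qquad t=\big(p(Y'')/p(Y)\big)^{1/(1+\theta)}.
\]
Otherwise let \(I\) be a fair choice of sheet, and put \(V=(Y,I)\) and \(t=1\). On the copy of \(A_1\cup A_2\) in sheet \(i\), the left side of \eqref{eq:feasible} is the measure
\[
\frac{\sm(A_i)}{\sm(A_1\cup A_2)}\,p^{-1/(1+\theta)}\,\sm=\tfrac12\vol .
\]
So \eqref{eq:feasible} holds. Moreover, \(t^\theta\bar D(V)=\bar D(Y)\), \(t^\theta\bar b(V)=\bar b(Y)\) and \(\bar l(V)=\bar l(Y)\). Proposition~\ref{prop:compare} gives
\[
\Lambda\le\sum_{i=1}^2\E\big[\bar D(Y)+\kappa_i^{-2}\bar b(Y)+\kappa_i\bar l(Y);\,I=i\big],
\]
with equality at \(\kappa_1=\kappa_2=1\). Both partial derivatives vanish there, so \(\E[\bar l-2\bar b;I=i]=0\) for \(i=1,2\). Subtract these two equations and use \eqref{eq:unequal}. The result is \(l_0\,[P(A_1)-P(A_2)]=0\), a contradiction.\qed

\subsection{Proof of Corollary~\ref{cor:rank}}
For fixed \(r\), weak convergence shows that \(\alpha_0\eps U^r\) converges at each point of the support of \(P\) to the corresponding ball average of \(\Phi(p)\). By the Besicovitch differentiation theorem, those averages converge to \(\Phi(p)\) almost surely as \(r\downarrow0\). The first claim follows because \(\Phi\) is strictly decreasing. The second follows in the same way from Theorem~\ref{thm:matched}.\qed

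\section{Proofs in Matched Dimension}
\label{app:matched}

Here \(d=k\), so \(h=\delta\). For a function \(u\) on the half-line, write \(\langle u\rangle=\int_{\R^d}u(\|x\|_1)\,dx\).

\subsection{The concave problem}
Since \(\mathcal K\) has finite volume, \(\E a(Y)<\infty\). Put \(g_\phi(a)=\inf_r[r+a\phi(r)]\). The function \(r\mapsto\sup_{a>0}(g_\phi(a)-r)^+/a\) is convex, nonincreasing and at most \(\phi\), and it has the same \(g_\phi\). We may therefore take a maximizing sequence of convex nonincreasing functions.

For such functions, \(\phi(r)^{d+1}\le Cr^{-d}\langle\phi^{d+1}\rangle\). As \(g_\phi(a)\le1+a\phi(1)\), the quantity \(\langle\phi^{d+1}\rangle\) is bounded along the sequence. A subsequence thus converges locally uniformly on \((0,\infty)\). The first term of \eqref{eq:dual} is upper semicontinuous by the reverse Fatou lemma, and the second by Fatou's lemma. So the limit \(\phi\) is a maximizer. It is unique because the first term is concave and the second is strictly concave.

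Set \(\phi(0)=\phi(0+)\in[0,\infty]\). The minimizer of \(r+a\phi(r)\) on \([0,\infty)\) is unique unless \(\phi\) has slope \(-1/a\) on an interval. This happens for at most countably many \(a\), so \(R=R(Y)\) is almost surely well defined. Put \(t_*=\phi(R)\,p^{-1/(d+1)}\).

Let \(u\ge0\) be continuous with compact support in \([0,\infty)\). By uniqueness of \(R\), the right derivative of \(g_{\phi+\zeta u}(a(Y))\) at \(\zeta=0\) is \(a(Y)u(R)\). Dominated convergence and maximality give
\begin{equation}
\E\big[p^{-1/(d+1)}u(R)\big]\le\langle\phi^du\rangle .
\label{eq:el1}
\end{equation}
This is an inequality between locally finite measures, so it extends to all Borel \(u\ge0\). In particular, \(R>0\) and \(\phi(R)>0\) almost surely. Varying \(\phi\) by a scalar multiple gives
\begin{equation}
\E t_*=\langle\phi^{d+1}\rangle,\qquad\text{and hence}\qquad\mathcal D(\phi)=\E[R+2d\,t_*].
\label{eq:el2}
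\end{equation}

\subsection{Proof of Theorem~\ref{thm:matched}}

\emph{Upper bound.}
Let \(\Theta\) be uniform on the unit \(\ell^1\) sphere and independent of \(Y\). Apply \eqref{eq:el1} to \(u(r)=\one_{\{\phi(r)>0\}}\phi(r)^{-d}\Pr(r\Theta\in H)\). This gives
\begin{equation}
\E\big[t_*^{-d}/p(Y);\,R\Theta\in H\big]\le|H| .
\label{eq:fits}
\end{equation}
Choose finitely many disjoint sets \(A_i\subset\{p>0\}\) of positive volume and total probability at least \(1-\zeta\), on each of which \(R\) and \(t_*\) oscillate by at most \(\zeta\). Put \(t_i=\sup_{A_i}t_*\).

The \(n\)th pattern for \(A_i\) is a cube divided into \(n^d\) cubical tiles of side \(nt_i\). On each tile, \(w\) is the offset from the corner divided by \(t_i\), the decoder is the inverse affine map, and every \(b_j\) equals \(t_i\). Thus \(\ell=n\), and the sequence is regular. The distortion and \(\|b\|_1\) both equal \(d\,t_i\).

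Consider the law of \(R\Theta\) when \(Y\) is drawn uniformly by volume from \(A_i\). Choose addresses in its support whose empirical laws converge to it. Then \eqref{eq:fits} implies \eqref{eq:load}, and the cost is at most \(2d\,t_i+\sup_{A_i}R\). Apply Lemma~\ref{lem:assembly} and let \(\zeta\to0\), then \(\eta\to0\). By \eqref{eq:el2}, \(\Lambda\le\mathcal D(\phi)\).

\emph{A lower bound on each tile.}
We apply the standard Shannon lower bound to each tile \(T\) of Lemma~\ref{lem:cut} with \(P(T)>0\). Condition on \(Y\in T\), and write \(\E_T\) for the conditional expectation. Let \(p_T\) be the value of \(p\) at a point of \(T\). Let \(\tilde Y\) be the projection of \(Y\) onto the tangent plane at that point, magnified by \(1/\delta\). Put \(Z=w+\xi/\sqrt b\), and write \(\mathsf h\) for differential entropy. By Lemma~\ref{lem:cut}(a), uniformly over tiles,
\[
\mathsf h(\tilde Y)=\log\frac{P(T)}{p_Th^d}+o(1).
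\]
Choose \(g\) with \(\sqrt M=o(g)\) and \(g=o(\ell)\). Compare each coordinate of \(Z\) with the density \(e^{-\operatorname{dist}(\cdot,[0,\ell])/g}/(\ell+2g)\). Gibbs' inequality gives \(\mathsf h(Z)\le d\log\ell+o(1)\), so
\[
I(\tilde Y;Z)\le d\log\ell+\tfrac12\sum_j\E_T\log b_j-\tfrac d2\log(2\pi e)+o(1).
\]
Let \(D_T\) be the mean normalized distortion of \(f_T\). For any \(t>0\), comparison with a Gaussian of variance \(t\) about the projected decoder output gives
\[
\mathsf h(\tilde Y\mid Z)\le\tfrac d2\log(2\pi t)+\frac{D_T}{2t}.
\]
Let \(\eta_n\to0\) bound the sum of the two error terms, and choose \(t=t_T\) by \(t_T^d=e^{-\eta_n}P(T)/(p_T(\ell h)^d)\). The three estimates combine to \(D_T\ge t_T\big[d-\sum_j\E_T\log(b_j/t_T)\big]\). With \(\varrho(u)=u-1-\log u\ge0\), this reads
\begin{equation}
D_T+\E_T\|b\|_1\ge2d\,t_T+t_T\sum_j\E_T\,\varrho(b_j/t_T).
\label{eq:tile}
\end{equation}

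\emph{Summation and rigidity.}
Let \(r_T\) be the supremum of \(\|x\|_1\) on the latent cube of \(T\). These cubes are disjoint and \(\phi\) is nonincreasing. With \(T\) now the tile containing \(Y\),
\begin{equation}
\E\Big[\frac{\phi(r_T)^{d+1}}{p(Y)\,t_T^d};\,G_n\Big]=(1+o(1))\sum_T(\ell h)^d\phi(r_T)^{d+1}\le\langle\phi^{d+1}\rangle+o(1).
\label{eq:price}
\end{equation}
Define
\[
\mathcal F_y(r,t,b)=r+2d\,t+\frac{2\phi(r)^{d+1}}{p(y)\,t^d}+t\sum_j\varrho(b_j/t).
\]
By the arithmetic--geometric mean inequality, \(\mathcal F_y\ge r+a(y)\phi(r)\ge g_\phi(a(y))\). Combining \eqref{eq:lower}, Lemma~\ref{lem:cut}(b), \eqref{eq:tile} and \eqref{eq:price} gives
\[
0\le\E\big[\mathcal F_Y(r_T,t_T,b)-g_\phi(a(Y));\,G_n\big]\le\mathcal E-\mathcal D(\phi)+o(1).
\]
Since \(\mathcal E\to\Lambda\le\mathcal D(\phi)\), we conclude that \(\Lambda=\mathcal D(\phi)\) and that the integrand tends to zero in probability.

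Fix a typical \(y\), and suppose that \(\mathcal F_y(r,t,b)\to g_\phi(a(y))\) along some sequence. Uniqueness of the minimizer forces \(r\to R(y)\). As \(\phi(R(y))>0\), the equality case of the mean inequality forces \(t\to t_*(y)\). The last term of \(\mathcal F_y\) then forces \(b_j\to t_*(y)\) for every \(j\). Passing to almost surely convergent subsequences, we obtain \(\sum_jl_j\to R\) and \(b_j\to t_*\) in probability. Uniform integrability and \eqref{eq:translate} give the stated limits in \(L^1(P)\).\qed

\subsection{Proof of Corollary~\ref{cor:hazard}}
Conditions \eqref{eq:el1} and \eqref{eq:el2} are also sufficient for maximality. Indeed, for any competitor \(\tilde\phi\), Young's inequality gives
\[
\mathcal D(\tilde\phi)\le\E R+\big\langle2(d+1)\phi^d\tilde\phi-2\tilde\phi^{d+1}\big\rangle\le\E R+2d\,\langle\phi^{d+1}\rangle=\mathcal D(\phi).
\]

Now let \(d=k=1\). As \(p\) has no plateaus, the map \(v\) sends volume on \(\{p>0\}\) to Lebesgue measure on \(\{p^*>0\}\). Almost everywhere, \(p(y)=p^*(v(y))\) and \(S(v(y))=\Pr[p(Y)\le p(y)]\). Define
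\[
r(v)=\int_0^v\sqrt{p^*/S},\qquad\phi(r(v))=\tfrac12\sqrt{S(v)},
\]
with \(\phi=0\) beyond the range of \(r\). Then \(\phi'(r(v))=-\frac14\sqrt{p^*(v)}\) almost everywhere, so \(\phi\) is convex. Since \(a=4/\sqrt p\), the minimizer is \(R(y)=r(v(y))\).

Both sides of \eqref{eq:el1} equal \(\int\sqrt{p^*(v)}\,u(r(v))\,dv\), and the choice \(u=\phi\) gives \eqref{eq:el2}. So \(\phi\) is the maximizer. Finally, \(2t_*=\sqrt{S/p^*}\), and Fubini's theorem gives \(\E R=2\,\E t_*=\int\sqrt{p^*S}\). Theorem~\ref{thm:matched} yields all three claims.\qed

\end{document}
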